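# Exact limits of filtering analytic volatility functions of diffusion processes from discretely observed data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the current volatility $g(X_\tau)$ of a one-dimensional diffusion can be filtered from $n$ equidistant observations on a fixed interval $[0,\tau]$. The unknown function $g$ is bounded and analytic in a known strip and bounded away from zero on the real line. The drift has three bounded derivatives and a bounded outward component. We prove that the minimax mean squared error is asymptotic to an explicit constant times $(\log n)^2/n$, one logarithm more than the usual rate for an analytic function at a point. The constant is determined by the growth of the Green capacity of the range of the path. The lower bound is local, and it holds even if the drift and finitely many initial Taylor coefficients are known. It is attained by a Kalman filter without a bandwidth. The squared error of this filter is only $O_P(\log n/n)$, so the additional logarithm is due to rare events.

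## 1 Introduction

When the volatility of a diffusion is a function $g$ of the state, its future values are tied to its present Taylor coefficients. Shoji (2006) built a filter on this observation. He treats the coefficients of a quadratic expansion of $g$ at the current state as the states of a system driven by the observed process, and updates them recursively without a bandwidth. His main theorem asserts that the mean squared error for $g(X_\tau)$ tends to zero at every fixed time $\tau$. No rate is given, and the quadratic recursion is in fact not consistent in general (Section 4.2).

The idea is best suited to analytic functions, for which the full sequence of Taylor coefficients can be carried along the path without error. We therefore ask how small the mean squared error at time $\tau$ can be, for any method, when $g$ is analytic.

Estimation of $g$ has been studied mainly under finite smoothness; see Florens-Zmirou (1993), Hoffmann (1999), Jacod (2000) and Chorowski (2018). For functions analytic in a strip, the closest results concern densities and Gaussian noise. There the squared error at a point has order $\log n/n$, with known constants (Golubev and Levit 1996; Golubev et al 1996). Ibragimov (2001) shows that the end points of a bounded observation interval cost further powers of $\log n$ in strong norms. In these problems the region covered by the data is fixed. Here it is the range of the path, and the target is the point whose motion creates that range.

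A second line of work concerns accumulated prediction errors. Their relation to determinants is due to Lai and Wei (1982) and Wei (1987), and is used for Gaussian process regression by Seeger et al (2008). Vovk (2006) obtains accumulated losses of order $(\log n)^2$ for analytic classes. Such a bound does not determine the error at a given time; it is compatible with an error $\log k/k$ at step $k$. In finite-dimensional models, Wei (1987), Ing (2001) and Ploberger and Phillips (2003) show that integrated regressors raise prediction errors by a constant factor.

We show that for analytic volatility functions the order itself changes. At every fixed time the minimax error has order $(\log n)^2/n$, and we find its exact constant. To our knowledge neither the order nor the constant was known. The optimal filter keeps all Taylor coefficients and is driven by squared increments. It also remains consistent for bounded, uniformly positive $g$ with two bounded continuous derivatives.

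Section 2 constructs the filter, and Section 3 states the results. Section 4 gives two examples, and Section 5 concludes. The proofs are in the appendix.

## 2 Semiparametric model

Consider
$$dX_t=\mu(X_t)\,dt+\sqrt{g(X_t)}\,dB_t,\qquad X_0=0,$$
where $\{B_t,\mathcal F_t\}$ is a standard Brownian motion. Fix $\tau>0$ and put
$$\Delta=\tau/n,\quad t_k=k\Delta,\quad x_k=X_{t_k},\quad Z_k=(x_{k+1}-x_k)^2/\Delta,\quad L=\log n .$$

Fix $a>0$ and let $b=\pi/(4a)$. The function $\phi(z)=\tanh bz$ maps the strip $\mathbb S=\{|\mathrm{Im}\,z|<a\}$ conformally onto the unit disk. Let $H$ be the Hardy space of functions $f=\sum_{j\ge0}f_j\phi^j$ with real coefficients and $\|f\|^2=\sum f_j^2<\infty$. If $f$ is bounded and analytic in $\mathbb S$ and real on $\mathbb R$, then $\|f\|\le\sup_{\mathbb S}|f|$. The reproducing kernel of $H$ is
$$K(x,y)=\frac1{1-\phi(x)\phi(y)},\qquad K(x,x)=\cosh^2bx .$$

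Take the Taylor coefficients in the variable $\phi$ as unobservable states. As a working model, give them independent standard normal distributions, and regard $Z_k$ as an observation of $g(x_k)$ with unit variance. The Kalman recursion starts from $\hat g_0=0$ and $K_0=K$, and reads
$$\hat g_{k+1}(x)=\hat g_k(x)+\frac{K_k(x,x_k)}{1+K_k(x_k,x_k)}\,\bigl(Z_k-\hat g_k(x_k)\bigr),$$
$$K_{k+1}(x,y)=K_k(x,y)-\frac{K_k(x,x_k)K_k(x_k,y)}{1+K_k(x_k,x_k)} .$$
The filtered volatility is $\hat Y_n=\hat g_n(x_n)$. It uses neither the drift nor any tuning constant that changes with $n$. This is standard Gaussian process regression (Rasmussen and Williams 2006), so $\hat g_n$ minimizes $\|f\|^2+\sum_{k<n}(Z_k-f(x_k))^2$ over $H$.

For the analysis we allow a weight function $\rho>0$ and a penalty $\lambda\ge1$. Define
$$Q_k(f)=\lambda\|f\|^2+\sum_{i<k}\rho(x_i)f(x_i)^2,\qquad \Lambda_k=\sup_{f\ne0}\frac{f(x_k)^2}{Q_k(f)}=\max_f\,\{2f(x_k)-Q_k(f)\}.\tag{1}$$
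Write $Q=Q_n$, also for the associated bilinear form. The maximizer $w$ for $k=n$ satisfies
$$Q(w,f)=f(x_n)\quad(f\in H),\qquad Q(w)=w(x_n)=\Lambda_n\le\cosh^2bx_n .\tag{2}$$
For $\rho=\lambda=1$ the normal equations give $\hat Y_n=\sum_{k<n}w(x_k)Z_k$. Hence, if $g\in H$,
$$\hat Y_n-g(x_n)=S-\langle w,g\rangle,\qquad S=\sum_{k<n}w(x_k)\bigl(Z_k-g(x_k)\bigr).\tag{3}$$

## 3 Optimality of the model

We work in the following setting.

1. *Observation*: An estimator is a measurable function of $x_0,\dots,x_n$. The time $\tau$ is fixed and $n\to\infty$.

2. *Drift*: $\mu$ is a fixed $C^3$ function with $\mu',\mu'',\mu'''$ bounded and $x\mu(x)\le C|x|$. This includes all linear drifts with nonpositive slope.

3. *Volatility*: Let $M>1$. The class $\mathcal A(M)$ consists of the functions analytic in $\mathbb S$, with $|g|\le M$ there, that are real and at least $1/M$ on $\mathbb R$. The class $\mathcal C(M)$ consists of the $C^2$ functions on $\mathbb R$ with $1/M\le g\le M$ and $|g'|,|g''|\le M$.

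4. *Convergence*: $g_n\to g$ means locally uniform convergence on $\mathbb R$ together with two derivatives. By Cauchy's estimates and Montel's theorem, $\mathcal A(M)$ is a compact subset of some $\mathcal C(M')$.

Let $\mathbf K(k)$ be the complete elliptic integral of the first kind with modulus $k$. The Green capacity in $\mathbb S$ of a real interval of length $\ell$, and its derivative, are
$$c(\ell)=\frac2\pi\,\frac{\mathbf K(\tanh b\ell)}{\mathbf K(\operatorname{sech}b\ell)},\qquad c'(\ell)=\frac{b\coth b\ell}{\mathbf K(\operatorname{sech}b\ell)^2}\le\frac{\coth b\ell}{\pi a}.\tag{4}$$
Let $R_t=\max_{s\le t}X_s-\min_{s\le t}X_s$. For bounded continuous $\psi\ge0$, put
$$\gamma_g[\psi]=\frac{d}{d\tau}\,E_g\int_0^\tau\psi(X_t)\,dc(R_t),\qquad \Gamma(g)=\frac12\,\gamma_g[g^2].$$
Lemma 4 shows that the derivative exists and gives a formula for it. It also shows that $\Gamma$ is positive, finite and continuous on $\mathcal C(M)$.

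Both bounds rest on the first theorem.

**Theorem 1.** *Let $g_n\to g$ in $\mathcal C(M)$. Let $\psi_n\ge0$ and $\rho_n>0$ be continuous, with $\psi_n,\rho_n,1/\rho_n$ uniformly bounded and $\psi_n\to\psi$ locally uniformly. Let $\lambda_n\ge1$ and $\log\lambda_n=o(L)$. Then, with $\Lambda_n$ defined from $\rho_n$ and $\lambda_n$,*
$$\frac{E_{g_n}[\psi_n(x_n)\rho_n(x_n)\Lambda_n]}{\Delta L^2}\longrightarrow\frac14\,\gamma_g[\psi].$$

**proof:** Given in the appendix.

**Theorem 2.** *The filter has the following properties.*

*(i) Uniformly over $g\in\mathcal A(M)$,*
$$E_g|\hat Y_n-g(X_\tau)|^2=(\Gamma(g)+o(1))\,\Delta L^2 .$$

*(ii) For each $g\in\mathcal A(M)$, $|\hat Y_n-g(X_\tau)|^2=O_P(\Delta L)$.*

*(iii) For each $g\in\mathcal C(M)$, $E_g|\hat Y_n-g(X_\tau)|^2=O(L^{-2})$.*

**proof:** Given in the appendix.

By (i) and (ii), almost all of the mean squared error comes from events whose probability tends to zero. One might hope to remove their contribution by modifying the filter. The next theorem shows that this is impossible.

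**Theorem 3.** *Let $g_0\in\mathcal A(M)$, $\epsilon>0$, and let $r\ge0$ be an integer. Let $\mathcal U$ be the set of functions $g\in\mathcal A(2M)$ with $\sup_{\mathbb S}|g-g_0|\le\epsilon$ and $g^{(j)}(0)=g_0^{(j)}(0)$ for $0\le j<r$. Then*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{g\in\mathcal U}\ \frac{E_g|T_n-g(X_\tau)|^2}{\Delta L^2}\ge\Gamma(g_0).$$
*The estimators $T_n$ may depend on $\mu$, $g_0$, $\epsilon$ and $r$.*

**proof:** Given in the appendix.

Together these give the minimax error.

**Theorem 4.** *As $n\to\infty$,*
$$\inf_{T_n}\ \sup_{g\in\mathcal A(M)}E_g|T_n-g(X_\tau)|^2\ \sim\ \tau\max_{g\in\mathcal A(M)}\Gamma(g)\ \frac{(\log n)^2}{n}.$$

**proof:** The upper bound is Theorem 2(i). For $g\in\mathcal A(M)$ and $0<s<1$, apply Theorem 3 at $g_0=(1-s)g+s$. For small $\epsilon$ we have $\mathcal U\subset\mathcal A(M)$. Now let $s\to0$ and use the continuity of $\Gamma$. ∎

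## 4 Examples

### 4.1 Constant volatility

Let $\mu=0$ and $g\equiv\sigma^2$. Then $R_t$ has the law of $\sqrt t\,R_1$, so the local bound and the error of the filter are both asymptotic to
$$\frac{\sigma^4}{4}\,E\!\left[\frac{bR_\tau\coth bR_\tau}{\mathbf K(\operatorname{sech}bR_\tau)^2}\right]\frac{(\log n)^2}{n}.$$
Thus the additional logarithm is already present in arbitrarily small analytic neighborhoods of Brownian motion.

### 4.2 The quadratic filter

Let $\mu=0$ be known and let $g\equiv1$. With exact initial states and a fixed curvature parameter $\theta\neq0$, the recursion of Shoji (2006) reduces to
$$\tilde Y_{k+1}=e^{\theta\Delta/2}\,\tilde Y_k+\kappa_k(x_{k+1}-x_k),\qquad\tilde Y_0=1,$$
where the gain $\kappa_k$ is a deterministic multiple of $x_k$. The last term has mean zero. Therefore $E|\tilde Y_n-1|^2\ge(e^{\theta\tau/2}-1)^2$ for every $n$.

The proof of Theorem 2 in that paper does not count the jumps of the auxiliary process $Y$ when it is reset at the sampling times. We use none of that paper's results. Our Theorem 2(iii) shows that its aim of consistency without a bandwidth can nevertheless be reached on $\mathcal C(M)$.

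## 5 Concluding remarks

For analytic volatility functions, the best mean squared error of filtering has order $(\log n)^2/n$, and a Kalman filter on the full Taylor sequence attains the exact constant. The constant involves the squared volatility at the moments when the path sets a new maximum or minimum, although these moments have Lebesgue measure zero.

We have assumed a known strip and a bounded, uniformly positive volatility. Adaptation to the width of the strip, and volatilities that vanish at a boundary, are not treated here.

## 6 Appendix for proofs

Write $\sigma=\sqrt g$, and let $\|\cdot\|_q$ be the norm of $L^q(P)$. The letters $C$ and $\kappa$ denote positive constants, and $n$ is always large. The symbol $\Theta$ denotes a deterministic number in $[1,\exp(CL^{2/3})]$, which may change from line to line. An event is *negligible* if its probability is $O(n^{-q})$ for every $q$, uniformly over $\mathcal C(M)$.

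Call a sequence $x_0,\dots,x_n$ *regular* if
$$\max|x_k|\le L^{2/3},\qquad|x_k-x_j|\le L|t_k-t_j|^{1/2}\ \text{ for all }j,k,\qquad\max x_k-\min x_k\ge1/L.\tag{5}$$
Put $I=[\min x_k-n^{-1/6},\ \max x_k+n^{-1/6}]$.

**Lemma 1.** *The variable $\sup_{t\le\tau}|X_t|$ has Gaussian tails. Outside a negligible event, the sample is regular and $|X_t-x_k|\le L\sqrt\Delta$ on each $[t_k,t_{k+1}]$.*

**proof:** The exponential martingale inequality gives
$$P\Bigl(\sup_{s\le u\le t}\Bigl|\int_s^u\sigma\,dB\Bigr|>y\Bigr)\le2e^{-y^2/(2M(t-s))}.$$
By Gronwall's inequality, $\sup|X|\le C(1+|X_0|+\sup|\int\sigma\,dB|)$. These facts and a union bound prove everything except the last condition in (5). They do so for any fixed starting point.

If only that condition fails, then $\sup|X|\le2/L$. The identity $X_\tau^2=\int(2X\mu+g)\,dt+2\int X\sigma\,dB$ then forces $\int X\sigma\,dB\le-\kappa$, while the bracket of this integral is at most $C/L^2$. This has probability at most $e^{-\kappa L^2}$. ∎

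On $[-2L^{2/3},2L^{2/3}]$ we have $|\phi|\le1-e^{-CL^{2/3}}$. By the Cauchy–Schwarz inequality there is therefore an integer $N=N_n\le\Theta$ such that, on this interval and for all $f\in H$,
$$\Bigl|\sum_{j\ge N}f_j\phi^j\Bigr|+\Bigl|\Bigl(\sum_{j\ge N}f_j\phi^j\Bigr)'\Bigr|\le\|f\|/n^2.\tag{6}$$

**Lemma 2.** *(a) Under the second condition in (5), every subinterval of the convex hull of $x_0,\dots,x_k$ of length $u\ge4L\sqrt\Delta$ contains at least $u^2/(4L^2\Delta)$ of the points $x_0,\dots,x_{k-1}$.*

*(b) For a regular sequence and all $f\in H$,*
$$\sup_I\,(f^2+f'^2)\le\frac\Theta n\Bigl(\|f\|^2+\sum_{k<n}f(x_k)^2\Bigr).$$

**proof:** (a) The sequence crosses the interval by steps of at most $u/4$. So it has a run inside the interval whose first and last points differ by at least $u/2$. By (5) this run takes at least $u^2/(4L^2\Delta)$ steps.

(b) Let $s=\sup_I|f|$. The interval $\phi(I)$ has length at least $1/\Theta$. Apply Markov's inequality for derivatives of polynomials to $\sum_{j<N}f_ju^j$ on this interval. With (6) it gives
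$$\sup_I|f'|\le\Theta(s+\|f\|/n^2).$$
If $s\le\|f\|/n$, the claim follows. Otherwise $\sup_I|f'|\le\Theta s$, so $|f|\ge s/2$ on a subinterval of $I$ of length $1/\Theta$. At least half of it lies in the convex hull of the points. By (a), $\sum_{k<n}f(x_k)^2\ge ns^2/\Theta$. ∎

For a regular sample and $\rho\ge\kappa$, Lemma 2(b) and (2) give
$$\Lambda_n\le\Theta/n,\qquad\sup_I(|w|+|w'|)\le\Theta/n,\qquad\|w\|^2\le\Theta/(n\lambda).\tag{7}$$

The next lemma is a discrete form of the classical relation between capacity and the size of analytic classes; compare Widom (1972). Let
$$\Pi_m(\ell)=\max_{u_1,\dots,u_m\in[0,\ell]}\ \prod_{i<j}\tanh^2b(u_i-u_j).$$
The hyperbolic transfinite diameter of a segment $[0,s]$ in the unit disk equals $e^{-V}$, where $V$ is the modulus of the ring between the segment and the circle (Tsuji 1959, Chapter III). This modulus is $V=\frac\pi2\mathbf K(\sqrt{1-s^2})/\mathbf K(s)$ (Lehto and Virtanen 1973, Chapter II). With $s=\tanh b\ell$, these results say that
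$$m^{-2}\log\Pi_m(\ell)\to-1/c(\ell)\qquad(m\to\infty).\tag{8}$$

**Lemma 3.** *For each $n$ take at most $3n$ real points $y_i$, with weights $\alpha_i>0$ such that $\max|\log\alpha_i|=o(L)$. Let $D=\det\bigl(\delta_{ij}+\sqrt{\alpha_i\alpha_j}\,K(y_i,y_j)\bigr)$ and $y^*=\max|y_i|$.*

*(a) $0\le\log D\le C(1+y^*)^3L^2$.*

*(b) Suppose that $y^*$ is bounded and that the length of the convex hull of the points tends to $\ell>0$. Suppose also that each of its subintervals of length $L^{-2}$ contains $n^{1-o(1)}$ points, uniformly. Then $L^{-2}\log D\to c(\ell)/4$.*

**proof:** Expansion in principal minors and Cauchy's determinant formula give
$$D=\sum_{E}\ \prod_{i\in E}\alpha_i\cosh^2by_i\prod_{i<j\in E}\tanh^2b(y_i-y_j),\tag{9}$$
where $E$ runs over all sets of indices.

(a) Cover the points by at most $1+2y^*$ unit intervals. If $|E|=m$, at least $m^2/(1+2y^*)-m$ ordered pairs share an interval. Hence
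$$D\le\sum_{m\ge0}\exp\{Cm(L+y^*)-\kappa m^2/(1+y^*)\}.$$
Completing the square proves (a).

(b) Fix a small $\eta>0$. By (8) and (9),
$$D\le C_\eta\sum_{m\ge0}\exp\{(1+\eta)mL-(1-\eta)m^2/c(\ell+\eta)\}.$$
Completing the square and letting $\eta\to0$ gives the upper bound.

For the lower bound take $m=\lfloor Lc(\ell-2\eta)/2\rfloor$. Let $u_1<\dots<u_m$ attain $\Pi_m(\ell-2\eta)$, translated to start at the left end of the hull. The intervals $[u_i+(i-1)\eta/m,\ u_i+i\eta/m)$ are disjoint and lie in the hull, and each contains $n^{1-o(1)}$ points. Any choice of one point from each has all mutual distances at least those of the $u_i$. So $D\ge n^{m(1-o(1))}\Pi_m(\ell-2\eta)$. By (8), $\liminf L^{-2}\log D\ge c(\ell-2\eta)/4$. ∎

We next recall the representation of Dacunha-Castelle and Florens-Zmirou (1986). Put
$$F(x)=\int_0^x\frac1\sigma,\qquad\beta=\frac\mu\sigma-\frac{\sigma'}2,\qquad A(x)=\int_0^x\frac\beta\sigma,\qquad U=\frac{\beta^2+\sigma\beta'}2 .$$
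Let $W$ be a Brownian motion. By the formulas of Itô and Girsanov, the law of $X$ on $[0,t]$, started at $x$, has density
$$\mathcal D_t(\chi)=\exp\Bigl\{A(\chi_t)-A(x)-\int_0^tU(\chi_s)\,ds\Bigr\}$$
with respect to the law of $\chi=F^{-1}(F(x)+W)$. In particular the density of $X_s$, started at 0, is
$$p_s(y)=\frac{e^{-F(y)^2/(2s)}}{\sqrt{2\pi s\,g(y)}}\,E[\mathcal D_s(\chi)\mid W_s=F(y)].\tag{10}$$
Our assumptions give $A(y)\le C(1+|y|)$. They also give $|\sigma\beta'|\le C(1+|\beta|)$, whence $U\ge-C$. Thus $p_s(y)\le Cs^{-1/2}e^{-\kappa y^2/s}$ for $s\le\tau$.

Let $J=[-\delta,\delta]$. The density $p_s^J$ of the process killed on leaving $J$ is given by (10), with the indicator of $\{\chi\text{ stays in }J\}$ inserted. Write the conditioned path as a scaled Brownian bridge, whose extrema have no atoms. Dominated convergence then shows that $p_s(y)$, and $p_s^J(y)$ for $|y|<\delta$, are jointly continuous in $s>0$ and $g\in\mathcal C(M)$.

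In Lemma 4 and the proof of Theorem 1, $E_x$ refers to the starting point $x$. Let $R_t^J$ be the length of $J\cup X([0,t])$.

**Lemma 4.** *Let $\psi\ge0$ be bounded and continuous.*

*(a) The measure $E_x[\psi(X_t)\,dc(R_t)]$ has a density $\gamma(t,x)$, continuous on $(0,\infty)\times\mathbb R$. In particular $\gamma_g[\psi]=\gamma(\tau,0)$.*

*(b) For $x\in J$, the measure $E_x[\psi(X_t)\,dc(R_t^J)]$ has a continuous density $\gamma^J(t,x)$, and $\gamma^J(t,0)\to\gamma(t,0)$ as $\delta\to0$.*

*(c) $\Gamma$ is positive, finite and continuous on $\mathcal C(M)$.*

**proof:** Let $\overline W$ be the running maximum of $W$, and let $T_y$ be the hitting time of $y$. Put $\omega_u=T_1^{-1/2}W_{uT_1}$ for $0\le u\le1$. Then $\omega_1$ is distributed as the absolute value of a standard normal variable.

For a nonnegative path functional $\Psi$ we have $\int\Psi_t\,d\overline W_t=\int_0^\infty\Psi_{T_y}\,dy$. Brownian scaling and the substitution $y=\sqrt t\,\omega_1$ give
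$$E\int_0^\infty\Psi_t(W)\,d\overline W_t=\int_0^\infty\frac{dt}{2\sqrt t}\,E\bigl[\omega_1\Psi_t(\sqrt t\,\omega_{\cdot/t})\bigr].$$
The range of $\chi$ grows by $\sigma(\chi_t)$ times the increments of the running maxima of $W$ and $-W$. With $\chi_s^\pm=F^{-1}(F(x)\pm\sqrt t\,\omega_{s/t})$, we obtain
$$\gamma(t,x)=\frac1{2\sqrt t}\sum_\pm E\bigl[\omega_1\,\mathcal D_t(\chi^\pm)\,(\psi\sigma)(\chi^\pm_t)\,c'(R_t(\chi^\pm))\bigr].\tag{11}$$
For $\gamma^J$, replace $c'(R_t)$ by $c'(R_t^J)\,1\{\chi_t^\pm\notin J\}$.

Both ranges are at least $\kappa\sqrt t\,\omega_1$. By (4) and the bounds on $A$ and $U$, the integrands are at most $Ce^{C\omega_1}$, locally uniformly in $(t,x)$ and uniformly in $g$ and $\delta$. Since $\omega_1$ has no atoms, all the continuity and convergence claims follow by dominated convergence. Positivity is clear from (11). ∎

**proof of theorem 1:** We omit the index $n$ on $\psi_n,\rho_n,\lambda_n$. Before passing to a limit, expectations and densities refer to $g_n$.

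Let $D_k$ be the determinant of Lemma 3 for $x_0,\dots,x_{k-1}$ with weights $\rho(x_i)/\lambda$. The rank-one update formula gives
$$G_k:=\log(1+\rho(x_k)\Lambda_k)=\log D_{k+1}-\log D_k .$$
By (2), (7) and Lemma 1,
$$E[(\psi\rho)(x_n)\Lambda_n]=(1+o(1))\,E[\psi(x_n)G_n]+O(n^{-2}).$$
So it suffices to treat $E[\psi(x_n)G_n]$.

*Step 1: averages over time.* Fix $x$ and $0<t'<t''\le\tau$. Let continuous functions $h_n$ converge uniformly to $h$ on $[t',t'']$. We claim that
$$L^{-2}E_x\sum_{t'\le t_k\le t''}h_n(t_k)\psi(x_k)G_k\to\frac14\int_{t'}^{t''}h(t)\gamma(t,x)\,dt.\tag{12}$$
Drive the equations for $g_n$ and $g$ by the same Brownian motion. Their coefficients are uniformly Lipschitz and converge locally uniformly, so the solutions converge uniformly in probability. Lemmas 1, 2(a) and 3(b) give, for each $t>0$,
$$L^{-2}\log D_{\lfloor t/\Delta\rfloor}\to c(R_t)/4\quad\text{in probability}.$$
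These functions of $t$ are nondecreasing and the limit is continuous. Hence the Stieltjes sums in (12) converge in probability.

By Lemma 3(a) and the Gronwall bound in Lemma 1, the sums are uniformly integrable. This proves (12), and it bounds the left side by $C(1+|x|)^3\sup|h_n|$.

*Step 2: the upper bound at time $\tau$.* Deleting $x_0,\dots,x_{j-1}$ from $Q$ increases $G_n$. By the Markov property,
$$E[\psi(x_n)G_n]\le\int p_{t_j}(x)\,E_x[\psi(x_{n-j})G_{n-j}]\,dx .$$
Average this over the $\epsilon/\Delta+O(1)$ indices with $t_j\in[\epsilon,2\epsilon]$. By (12), the Gaussian bound on $p_s$ and dominated convergence,
$$\limsup\frac{E[\psi(x_n)G_n]}{\Delta L^2}\le\frac1{4\epsilon}\int\!\!\int_\epsilon^{2\epsilon}p_s(x)\,\gamma(\tau-s,x)\,ds\,dx .$$
The inner integral is at most $C\epsilon^{-1/2}e^{-\kappa x^2/\epsilon}(1+|x|)^3$, so the region $|x|>1$ contributes $o(1)$ as $\epsilon\to0$. By Lemma 4(a) the right side tends to $\gamma(\tau,0)/4$.

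*Step 3: the lower bound at time $\tau$.* Fix $J$, and let $z_0,\dots,z_n$ be the equidistant grid on it. This sequence is regular. By Lemma 2(b), whenever $x_0,\dots,x_{j-1}\in J$,
$$\sum_{i<j}\rho(x_i)f(x_i)^2\le\Theta\Bigl(\|f\|^2+\sum_if(z_i)^2\Bigr).$$
Add the right side, with this value of $\Theta$, to every form $Q_k$, and let $G_k^J$ be the resulting version of $G_k$. The Markov property now gives
$$E[\psi(x_n)G_n]\ge\int_Jp^J_{t_j}(x)\,E_x[\psi(x_{n-j})G^J_{n-j}]\,dx .$$

The $G_k^J$ are increments of log-determinants in which the grid points come first and the penalty is $\lambda+\Theta$. All weights are still $e^{o(L)}$. For $x\in J$, Lemma 3 applies to the union of the grid and the sample, with limit $c(R_t^J)/4$. Hence (12) holds for $G^J$ and $\gamma^J$. Averaging as before and using Fatou's lemma,
$$\liminf\frac{E[\psi(x_n)G_n]}{\Delta L^2}\ge\frac1{4\epsilon}\int_J\int_\epsilon^{2\epsilon}p_s^J(x)\,\gamma^J(\tau-s,x)\,ds\,dx .$$
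Let $\epsilon\to0$ and then $\delta\to0$, using Lemma 4(b). ∎

The weights $w(x_k)$ in (3) depend on the whole sample, so $S$ is not a martingale. The next two lemmas deal with this.

**Lemma 5.** *Let $\xi_k$ be $\mathcal F_{t_{k+1}}$-measurable with $E[\xi_k\mid\mathcal F_{t_k}]=0$, and let $y_k,y_k'$ be $\mathcal F_{t_k}$-measurable. Let $f$ be any random $C^1$ function. Suppose that on an event $\Omega$ the sample is regular, all $y_k,y_k'$ lie in $I$, and $\sup_I(|f|+|f'|)\le\epsilon$. Then*
$$\Bigl\|1_\Omega\sum(f(y_k)-f(y_k'))\xi_k\Bigr\|_2^2\le\Theta\epsilon^2\sum E\,|y_k-y_k'|\,\xi_k^2,$$
$$\Bigl\|1_\Omega\sum f(y_k)\xi_k\Bigr\|_2^2\le\Theta\epsilon^2\sum E\,(1+|y_k|)\,\xi_k^2 .$$

**proof:** Put $V(y)=\sum(1\{y<y_k\}-1\{y<y_k'\})\xi_k$. On $\Omega$ the first sum equals $\int_If'V$. By orthogonality, $E\int_{\mathbb R}V^2=\sum E|y_k-y_k'|\xi_k^2$. The Cauchy–Schwarz inequality gives the first bound. For the second, take $y_k'=0$ and add $f(0)\sum\xi_k$. ∎

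Let $\varepsilon_k=(B_{t_{k+1}}-B_{t_k})^2/\Delta-1$. Itô's formula and the Burkholder inequality give, uniformly over $\mathcal C(M)$ and for every $q$,
$$Z_k-g(x_k)=g(x_k)\varepsilon_k+\xi_k+e_k,\qquad\|\xi_k\|_q=O(\sqrt\Delta),\quad\|e_k\|_q=O(\Delta).\tag{13}$$
Here $e_k=E[Z_k\mid\mathcal F_{t_k}]-g(x_k)$, and the $\xi_k$ are martingale differences.

**Lemma 6.** *Let $\rho=\lambda=1$. Uniformly over $\mathcal C(M)$,*
$$ES^2=2E\sum_{k<n}g(x_k)^2w(x_k)^2+o(1/n).$$
*Moreover, if $\Lambda_n=O_P(L/n)$, then $S^2=O_P(L/n)$.*

**proof:** Split the indices $0,\dots,n-1$ into consecutive blocks of sizes $m_j\in[n^{3/5},3n^{3/5}]$. Let $\mathcal B$ be generated by the values of $B$ at the ends of the blocks, and run the Euler scheme for $X$ on these times. Let $\bar x_k$ be its value at the start of the block containing $k$, and let $\bar x_n$ be its final value.

The point $\bar x_k$ is measurable with respect to both $\mathcal B$ and $\mathcal F_{t_k}$. For Lipschitz coefficients the Euler scheme has strong order $1/2$ in every $L^q$, so $\|x_k-\bar x_k\|_q=O(n^{-1/5})$. Let $\Omega$ be the event that the sample is regular and $\max|x_k-\bar x_k|\le n^{-1/6}$. Its complement is negligible.

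Define $\bar Q$ and $\bar w$ from the $\bar x_k$. The Euler scheme also has Gaussian tails, by the discrete Gronwall inequality. Hence (2) bounds the moments of $S$, and of the variable $\bar S$ below, by powers of $n$. The complement of $\Omega$ may therefore be ignored in their second moments.

On $\Omega$, Lemma 2(b) gives, for $f,h\in H$,
$$|(Q-\bar Q)(f,h)|\le\Theta n^{-1/6}\sqrt{Q(f)Q(h)},\qquad|f(x_n)-f(\bar x_n)|\le\Theta n^{-2/3}\sqrt{Q(f)} .$$
For $u=\bar w-w$, equation (2) gives $\bar Q(u)=u(\bar x_n)-u(x_n)+(Q-\bar Q)(w,u)$. With (7) this yields $\sqrt{Q(u)}\le\Theta n^{-2/3}$, and so
$$\sup_I(|u|+|u'|)\le\Theta n^{-7/6}.\tag{14}$$

We modify $S$ in three steps, measuring the changes in $L^2$ on $\Omega$ by Lemma 5.

- Removing $\xi_k+e_k$ from (13) changes $S$ by at most $\Theta/n$.
- Replacing $(wg)(x_k)$ by $(wg)(\bar x_k)$ changes it by at most $(\Theta/n)(n\cdot n^{-1/5})^{1/2}=\Theta n^{-3/5}$.
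- Replacing $w$ by $\bar w$ changes it by at most $\Theta n^{-2/3}$, by (14).

The coefficient $(\bar wg)(\bar x_k)$ is now a $\mathcal B$-measurable constant $a_j$ on block $j$. By Cochran's theorem, the sum of the $\varepsilon_k$ over that block is $(\nu_j^2-1)+\zeta_j$. Here $\nu_j$ is the standardized increment of $B$ over the block. The $\zeta_j$ are independent centered $\chi^2_{m_j-1}$ variables, independent of $\mathcal B$.

There are at most $n^{2/5}$ blocks, and $|a_j|\le\Theta/n$ on $\Omega$. So the terms $\nu_j^2-1$ contribute at most $\Theta n^{-3/5}$. Thus $\bar S=\sum a_j\zeta_j$ satisfies $\|S-\bar S\|_2\le\Theta n^{-3/5}$. On $\Omega$, by (7) and (14),
$$E[\bar S^2\mid\mathcal B]=2\sum_j(m_j-1)a_j^2=2\sum_{k<n}(wg)(x_k)^2+O(\Theta n^{-7/6}).$$
The last sum is at most $M^2\Lambda_n\le\Theta/n$. Taking expectations proves the first claim. The conditional Chebyshev inequality proves the second. ∎

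**proof of theorem 2:** Here $w$ and $\Lambda_n$ refer to $\rho=\lambda=1$.

(i) By compactness and the continuity of $\Gamma$, it suffices to consider $g_n\to g$ in $\mathcal A(M)$. Let $\psi_n$ be either $1$ or $g_n^2$, with limit $\psi$. For small $|s|$, let $\Lambda_n(s)$ correspond to the weight $1+s\psi_n$. Inserting $w$ in (1) gives
$$s\sum_{k<n}\psi_n(x_k)w(x_k)^2\ge\Lambda_n-\Lambda_n(s).$$
By Theorem 1, the expectation of the right side, divided by $\Delta L^2$, tends to
$$\tfrac14\gamma_g[1]-\tfrac14\gamma_g\bigl[1/(1+s\psi)\bigr]=\tfrac s4\,\gamma_g\bigl[\psi/(1+s\psi)\bigr].$$
Divide by $s$ and let $s\to0$ from either side. This gives
$$E\sum_{k<n}\psi_n(x_k)w(x_k)^2=\bigl(\tfrac14\gamma_g[\psi]+o(1)\bigr)\Delta L^2.$$
The choice $\psi_n=g_n^2$ and Lemma 6 give $ES^2\sim\Gamma(g)\Delta L^2$. The choice $\psi_n=1$ gives
$$E\|w\|^2=E\Lambda_n-E\sum_{k<n} w(x_k)^2=o(\Delta L^2).$$
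Since $\|g_n\|\le M$, the claim follows from (3).

(ii) By (3), Lemma 6 and $\|w\|^2\le\Lambda_n$, it suffices to prove $\Lambda_n=O_P(L/n)$. Outside a negligible event, Lemmas 1 and 2(b) give, for all $f\in H$,
$$\int_0^\tau f(X_t)^2dt\le\Delta\sum_{k<n}f(x_k)^2+\Theta n^{-7/6}Q(f)\le2\Delta Q(f).$$
The occupation density of $X$ on $[0,\tau]$ is almost surely continuous and positive at $X_\tau$. For Brownian motion positivity follows by time reversal, and it transfers to $X$ through $F$ and $\mathcal D_\tau$. So there is a random compact interval $I_0\subset(-1,1)$, centered at $\phi(X_\tau)$, such that
$$\int_{I_0}(f\circ\phi^{-1})^2\le C_*\Delta Q(f).$$
Here $C_*$ denotes a finite random constant that does not depend on $n$ or $f$.

On $I_0$, the Taylor polynomial $P$ of $f\circ\phi^{-1}$ of degree $\lceil C_*L\rceil$ has error at most $\|f\|/n$. The orthonormal Legendre polynomials are uniformly bounded at the center of their interval. Hence $P(\phi(X_\tau))^2\le C_*L\int_{I_0}P^2$, and so $f(X_\tau)^2\le C_*L\Delta\,Q(f)$ for all $f$.

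(iii) Let $f$ be the convolution of $g$ with the probability density proportional to $(\sin\nu x/x)^4$, where $\nu=L/(16a)$. This density is even and has variance $O(L^{-2})$, so $\sup_{\mathbb R}|g-f|\le CL^{-2}$. The bound $|\sin z/z|\le Ce^{|\mathrm{Im}\,z|}/(1+|z|)$ gives $\|f\|\le\sup_{\mathbb S}|f|\le Cn^{1/4}$. By (2),
$$\hat Y_n-g(x_n)=S+\sum_{k<n}w(x_k)(g-f)(x_k)-(g-f)(x_n)-\langle w,f\rangle .$$
By Lemma 6 and the Cauchy–Schwarz inequality, its mean square is at most
$$C(1+nL^{-4}+n^{1/2})\,E\Lambda_n+CL^{-4}.$$
Theorem 1 gives $E\Lambda_n=O(L^2/n)$, which proves (iii). ∎

**proof of theorem 3:** We use the integration by parts behind the van Trees inequality (Bobrovsky et al 1987; Gill and Levit 1995), in a direction that depends on the observed path. By truncation we may assume that $T_n$ is bounded.

*Step 1: the prior.* Take $N$ from (6), and put
$$\alpha=e^{-L^{3/4}},\qquad\lambda=e^{L^{4/5}},\qquad g_\vartheta=g_0+\phi^r\sum_{j<N}\vartheta_j\phi^j .$$
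Let the $\vartheta_j$ be independent, with density proportional to $\cos^4(\pi\vartheta_j/2\alpha)$ on $[-\alpha,\alpha]$. Write $\varpi$ for their joint density. Since $N\alpha\to0$ and $\phi(0)=0$, all $g_\vartheta$ belong to $\mathcal U$. They converge to $g_0$ uniformly on $\mathbb R$, together with each derivative. From now on $E$ includes the average over the prior.

*Step 2: the likelihood.* Following Roberts and Stramer (2001), adjoin to the data the bridges $W_k^\circ$ obtained by subtracting from $F(X)$ its linear interpolant on $[t_k,t_{k+1}]$. Take as reference measure the product of Lebesgue measure and Brownian bridge laws. The formula for $\mathcal D_\tau$ shows that the enlarged data have log-density
$$l=-\sum_{k<n}\Bigl\{\frac12\log(2\pi\Delta g(x_{k+1}))+\frac{d_k^2}{2\Delta}\Bigr\}+A(x_n)-\int_0^\tau U(\chi_t)\,dt,\qquad d_k=\int_{x_k}^{x_{k+1}}g^{-1/2}.\tag{15}$$
Here $g=g_\vartheta$, and $\chi$ is determined by the enlarged data and $\vartheta$ through
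$$F(\chi_{t_k+u\Delta})=(1-u)F(x_k)+uF(x_{k+1})+W_k^\circ(u\Delta),\qquad0\le u\le1.\tag{16}$$
Let $\Omega$ be the event that the sample is regular and all bridges are bounded by 1. It depends only on the enlarged data, and its complement is negligible by Lemma 1.

*Step 3: the direction.* Fix $\eta>0$, and define $w$ and $\Lambda_n$ from $\lambda$ and $\rho=(\phi^{2r}+\eta)/(2g_0^2)$. Let $w_j$ be the Taylor coefficients of $w$ in $\phi$. Put
$$v=1_\Omega\,\phi(x_n)^r(w_0,\dots,w_{N-1}),\qquad h=\phi^r\sum_{j<N}v_j\phi^j .$$
Let $\partial$ denote differentiation in $\vartheta$ along $v$, with the enlarged data held fixed. Then $\partial g_\vartheta=h$. On $\Omega$, (6) and (7) give
$$h=\phi(x_n)^r\phi^rw+O(n^{-2})\ \text{ on }I,\qquad\sup_I(|h|+|h'|)\le\frac\Theta n,\qquad|v|^2\le\frac\Theta{n\lambda}.\tag{17}$$

The joint density $\Phi=\varpi e^l$ vanishes, together with its gradient, on the boundary of the cube. Integration by parts in $\vartheta$, for fixed data, therefore gives
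$$E\bigl[(T_n-g_\vartheta(x_n))\,\partial\log\Phi\bigr]=E\,h(x_n),\qquad E(\partial\log\Phi)^2=-E\,\partial^2\log\Phi .$$
All terms are integrable, because for fixed $n$ the derivatives of $l$ are bounded on $\Omega$ and the prior has finite Fisher information. The inequality $y^2\ge2yz-z^2$ yields
$$E|T_n-g_\vartheta(x_n)|^2\ge2E\,h(x_n)+E\,\partial^2l+E\,\partial^2\log\varpi.\tag{18}$$

*Step 4: the second derivatives.* For the prior,
$$|E\,\partial^2\log\varpi|=\frac{\pi^2}{\alpha^2}\,E\sum_{j<N}v_j^2\sec^2\frac{\pi\vartheta_j}{2\alpha}\le\frac{\Theta}{n\lambda\alpha^2}=o(1/n).$$

Next consider the last two terms of (15). Since $\sup_{\mathbb S}|h|\le\sqrt N|v|$, Cauchy's estimates bound $h$ and its first four derivatives on $\mathbb R$ by $\Theta|v|$. On $\Omega$ we have $|\chi_t|\le CL^{2/3}$. Implicit differentiation of (16) gives $|\partial\chi_t|\le\Theta|v|$ and $|\partial^2\chi_t|\le\Theta|v|^2$.

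The function $U$ is a polynomial in $g^{\pm1/2},g',g'',\mu,\mu'$, and $A(x)=\int_0^x\mu/g-\frac14\log(g(x)/g(0))$. By the chain rule and the assumptions on $\mu$, these two terms contribute at most $\Theta|v|^2=o(1/n)$ to $\partial^2l$.

For the remaining terms, $\partial d_k=-\frac12\int hg^{-3/2}$ and $\partial^2d_k=\frac34\int h^2g^{-5/2}$, with integrals from $x_k$ to $x_{k+1}$. By (5) and (17),
$$\partial^2\frac{d_k^2}{2\Delta}=Z_k\,\frac{h^2}{g^3}(x_k)+O(\Theta n^{-5/2}).$$
Also $\partial^2\log g=-h^2/g^2$. Summing over $k$,
$$-\partial^2l=\sum_{k<n}\frac{h^2}{2g^2}(x_k)+\sum_{k<n}\frac{h^2}{g^3}(x_k)\bigl(Z_k-g(x_k)\bigr)+o(1/n).$$
By (13) and Lemma 5, applied for each $\vartheta$, the second sum has expectation $O(\Theta n^{-3/2})$. By (17), the uniform convergence $g_\vartheta\to g_0$ and $\sum\rho(x_k)w(x_k)^2\le\Lambda_n$, the first sum is at most
$$(1+o(1))\,1_\Omega\,\phi(x_n)^{2r}\Lambda_n+o(1/n).$$

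*Step 5: conclusion.* By (2) and (17), $h(x_n)=1_\Omega\,\phi(x_n)^{2r}\Lambda_n+O(n^{-2})$. The indicator can be removed by (2) and Lemma 1. So (18) becomes
$$E|T_n-g_\vartheta(x_n)|^2\ge(1-o(1))\,E[\phi(x_n)^{2r}\Lambda_n]-o(1/n),$$
where the error terms do not depend on $T_n$.

Theorem 1 applies along every sequence $g_{\vartheta_n}$, and hence uniformly over the support of the prior. The right side, divided by $\Delta L^2$, therefore tends to
$$\frac14\,\gamma_{g_0}\Bigl[\frac{\phi^{2r}}\rho\Bigr]=\frac12\,\gamma_{g_0}\Bigl[\frac{g_0^2\,\phi^{2r}}{\phi^{2r}+\eta}\Bigr].$$
In (11) with $x=0$ we have $\chi_\tau^\pm\ne0$ almost surely. So this quantity increases to $\Gamma(g_0)$ as $\eta\to0$. Since the supremum over $\mathcal U$ is at least the average over the prior, the theorem follows. ∎
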